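# Facets of Horn Cardinality Rules: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Horn cardinality rule requires a proposition $B$ to be true whenever $k$ or more of $A_1,\ldots,A_m$ are true, where $1\le k\le m$. Hooker and Yan determined the facets of the convex hull of its 0-1 solutions. We prove their theorem in full by one exchange argument and one dimension count, with no induction, projection or auxiliary variables. The exchange argument also recovers a complete linear description for rules with a cardinality condition on both sides.

## 1 Introduction

A logical rule enters an integer programming model as a set of inequalities in 0-1 variables. The choice of inequalities affects the strength of the linear relaxation, and the strongest choice for a single rule is a description of the convex hull of its solutions. We consider the *Horn cardinality rule*

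> $B$ holds whenever $k$ or more of $A_1,\ldots,A_m$ hold,

which is an ordinary Horn rule when $k=m$.

Hooker and Yan [4] found the facets of this convex hull. Their description is recursive: for $m>k\ge2$, one facet involves every variable, and the others come from rules with one antecedent fewer. Yan and Hooker [8] extended the description to rules with a cardinality condition on both sides, and Balas [2] studied these rules further. Balas, Bockmayr, Pisaruk and Wolsey [3] generalized the results to unions of monotone polytopes in different spaces, using an explicit description of the dominant of a polytope. The general tool for the convex hull of a union is the extended formulation of Balas [1].

Our contribution is a simpler proof, and the results themselves are known. The strategy is the one Lovász [5] used for the matching polytope: given a facet, find an inequality on the proposed list that is tight at all of its 0-1 points. We combine this with an observation from the proof of Lemma 3 in [4]. On a facet that involves every antecedent, the truth value of $B$ determines the number of true antecedents. We apply that observation to whichever antecedents occur in the facet, and this identifies the facet at once. The preliminary treatment of negative coefficients is standard for monotone sets (see, for example, [6, Proposition 15]).

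Section 2 introduces the inequalities, and Section 3 proves the theorem. Section 4 compares the proof with the earlier approaches. Section 5 applies the same argument to general cardinality rules.

## 2 Inequalities for Horn Cardinality Rules

Let $1\le k\le m$ and $M=\{1,\ldots,m\}$. For $I\subseteq M$, write $x(I)=\sum_{i\in I}x_i$ and let $e_I$ be the incidence vector of $I$, with $e_i=e_{\{i\}}$. In the notation of [4] the rule is

$$(x_1,\ldots,x_m)_k\Rightarrow y, \tag{1}$$

and its set of solutions is

$$S=\{(x,y)\in\{0,1\}^{m+1} : y=1 \text{ or } x(M)\le k-1\}.$$

Since $S$ contains the origin and every 0-1 point with $y=1$, the polytope $\operatorname{conv}(S)$ has full dimension $m+1$.

For nonempty $I\subseteq M$, put $r_I=\min\{|I|,k-1\}$. A point of $S$ has at most $r_I$ ones in $I$ when $y=0$, and at most $|I|$ when $y=1$. Hence

$$x(I)\le(1-y)\,r_I+y\,|I| \tag{2}$$

is valid for $S$. For $I=\{i\}$ it reads $x_i\le1$ if $k\ge2$, and $x_i\le y$ if $k=1$.

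We use only the basic facts about a full-dimensional polytope $\operatorname{conv}(S)$ [7, Chapter 8]. It is the solution set of its facet-defining inequalities, and these are unique up to positive scaling. Each facet $F$ is the convex hull of $F\cap S$ and spans a hyperplane. Thus *a nonzero valid inequality that is tight on $F\cap S$ defines $F$.*

## 3 Convex Hull of a Horn Cardinality Rule

We first show that no further inequalities are needed.

**Lemma 1** *Every facet of $\operatorname{conv}(S)$ is defined by $y\ge0$, by $y\le1$, by some $x_i\ge0$, or by (2) for some nonempty $I$.*

*Proof.* Let $ax+\beta y\le c$ define a facet $F$. If $a=0$, this is a bound on $y$. If some $a_i<0$, then $x_i=0$ throughout $F\cap S$, since switching $x_i$ from 1 to 0 keeps a point in $S$ and increases $ax$. In that case $x_i\ge0$ defines $F$.

Otherwise $a\ge0$ and $I=\{i:a_i>0\}$ is nonempty. Suppose (2) is slack at some $(x,y)\in F\cap S$. Then $x(I)<|I|$, so $x_i=0$ for some $i\in I$. Switch this $x_i$ to 1, and set $x_j=0$ for all $j\notin I$. The new point lies in $S$, because if $y=0$ it has $x(I)+1\le r_I\le k-1$ ones. But it gives $ax+\beta y$ the value $c+a_i>c$, a contradiction. So (2) is tight on $F\cap S$ and defines $F$. □

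It remains to decide which of these inequalities define faces of dimension $m$.

**Lemma 2** *The bounds $x_i\ge0$ and $y\le1$ always define facets, and $y\ge0$ does so if and only if $k\ge2$. Inequality (2) defines a facet if and only if $|I|=1$ or $|I|\ge k\ge2$.*

*Proof.* The face $y=1$ is an $m$-cube. The face $x_i=0$ contains the origin and an $(m-1)$-cube lying in $y=1$. The face $y=0$ contains the origin and every $(e_i,0)$ if $k\ge2$, and is a single point if $k=1$. This settles the bounds.

Suppose $|I|=1$ or $|I|\ge k\ge2$. Inequality (2) is tight at the following points of $S$:

$$(e_I,1),\qquad (e_I+e_j,1)\ \text{ for } j\notin I,\qquad (e_K,0)\ \text{ for } K\subseteq I,\ |K|=r_I.$$

Their differences include $(e_j,0)$ for each $j\notin I$, and a vector with last coordinate 1. They also include $(e_i-e_{i'},0)$ for all distinct $i,i'\in I$, because $0<r_I<|I|$ when $|I|>1$. These vectors span a space of dimension $(m-|I|)+1+(|I|-1)=m$, so (2) defines a facet.

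In the remaining cases $|I|\ge2$, and either $k=1$ or $|I|<k$. Then (2) is the sum over $i\in I$ of the inequalities $x_i\le y$ or $x_i\le1$, respectively. These define distinct facets, so their sum does not define a facet. □

The two lemmas give the complete list of facets.

**Theorem 1** *Let $1\le k\le m$. If $k\ge2$, the facets of $\operatorname{conv}(S)$ are defined precisely by the bounds $0\le x_i\le1$ $(i\in M)$, the bounds $0\le y\le1$, and*

$$-x(I)+(|I|-k+1)\,y\ge1-k,\qquad I\subseteq M,\ |I|\ge k. \tag{3}$$

*If $k=1$, they are defined precisely by $x_i\ge0$ and $x_i\le y$ $(i\in M)$, together with $y\le1$.*

*Proof.* Apply Lemmas 1 and 2, noting that (3) is (2) with $r_I=k-1$. □

We now read off the recursive form, which is the main result of [4] (Theorem 2 there) together with its two boundary cases (Theorems 3 and 4 there). As in [4], a facet inequality of a shorter rule is given coefficient zero on the omitted variables.

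**Theorem 2 (Hooker and Yan)**

*(a) If $m>k\ge2$, the facets of $\operatorname{conv}(S)$ are given by*

$$-x(M)+(m-k+1)\,y\ge1-k \tag{4}$$

*together with the facets of the $m$ rules obtained from (1) by deleting one antecedent and keeping $k$.*

*(b) If $m=k\ge2$, they are given by (4) and the bounds $0\le x_i\le1$, $0\le y\le1$. If $m=k=1$, they are given by (4), $x_1\ge0$ and $y\le1$.*

*(c) If $m>k=1$, they are the facets of the rules $x_i\Rightarrow y$, $i\in M$.*

*Proof.* For (a), apply Theorem 1 to (1) and to each shorter rule. Inequality (3) does not depend on $m$, so the shorter rules together supply exactly the bounds and the inequalities (3) with $I\ne M$. The choice $I=M$ gives (4). Parts (b) and (c) are Theorem 1 with $k=m$ and $k=1$. □

## 4 Comparison with Earlier Proofs

The proof in [4] has five lemmas leading to the recursion. It shows by a determinant calculation that (4) defines a facet. It then shows, by sorting the coefficients and enlarging a set of equal ones step by step, that no other facet involves every variable. Three further lemmas pass the remaining facets to projections and identify these with shorter rules. Lemma 1 above replaces both the uniqueness argument and the three further lemmas. We never have to prove that the positive coefficients of a facet are equal, since this follows once the facet lies in the hyperplane of (2).

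The other approach treats $\operatorname{conv}(S)$ as the convex hull of a union, as in [1, 3]. The theory in [3] covers far more than rule (1), so the fair comparison is with the union argument specialized to this rule. That argument has three steps.

1. Prove, or cite, that $U=\{u\in[0,1]^m:u(M)\le k-1\}$ has integral vertices.
2. Write the points of $\operatorname{conv}(S)$ as $((1-y)u+yv,\ y)$, with $u\in U$, $v\in[0,1]^m$ and $0\le y\le1$.
3. Eliminate $u$ and $v$ to obtain the bounds and $\sum_i\max\{x_i-y,0\}\le(k-1)(1-y)$, and expand this into linear inequalities.

One must then still decide which inequalities define facets, as in Lemma 2. Lemma 1 replaces all three steps by a comparison of two 0-1 points. In particular, it does not assume the integrality of $U$, which follows from Theorem 1 by setting $y=0$.

## 5 General Cardinality Rules

The closing section of [4] asks about the rule

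$$(x_1,\ldots,x_m)_k\Rightarrow(y_1,\ldots,y_n)_l,$$

which requires $l$ or more of the $y_j$ to be true whenever $k$ or more of the $x_i$ are true. Its convex hull is known [2, 3, 8]. The argument of Lemma 1 gives a complete description here too, although the system below may contain redundant inequalities.

Assume $1\le k\le m$ and $1\le l\le n$. Put $N=\{1,\ldots,n\}$, $z_j=1-y_j$, $p=k-1$ and $q=n-l$. The solutions then form the set

$$T=\{(x,z)\in\{0,1\}^{m+n}: x(M)\le p \text{ or } z(N)\le q\}.$$

**Theorem 3** *The polytope $\operatorname{conv}(T)$ is described by the bounds $0\le x_i\le1$, $0\le z_j\le1$ and the inequalities*

$$(|J|-q)\,x(I)+(|I|-p)\,z(J)\le|I||J|-pq \tag{5}$$

*for all $I\subseteq M$ and $J\subseteq N$ with $|I|>p$ and $|J|>q$.*

*Proof.* At any point of $T$, the pair $(x(I),z(J))$ is componentwise at most $(p,|J|)$ or at most $(|I|,q)$. Both of these pairs give equality in (5), so (5) is valid.

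The set $T$ contains the origin and all unit vectors, so its convex hull has full dimension. Let $ax+bz\le c$ define a facet $F$. Switching a 1 to 0 keeps a point in $T$, so a negative coefficient means that a lower bound defines $F$, as in Lemma 1. Otherwise let $I$ and $J$ be the supports of $a$ and $b$, which are not both empty.

If $|I|\le p$ or $|J|\le q$, then $(e_I,e_J)\in T$. Every point of $F\cap T$ therefore equals 1 on both supports, and an upper bound defines $F$.

Now let $|I|>p$ and $|J|>q$, and take $(x,z)\in F\cap T$. Suppose $(x(I),z(J))$ is at most one of the two pairs above but is smaller in some component. Switch a 0 to 1 in the corresponding support, and set all coordinates outside the supports to 0. The new point lies in $T$ and has $ax+bz>c$, a contradiction. So $(x(I),z(J))$ equals one of the two pairs. Thus (5) is tight on $F\cap T$ and defines $F$. □
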